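# Sharp sample sizes for sparse signal recovery in genome-wide association studies with and without controls

Claude

*Autonomous unpublished manuscript*

## Summary

Sample size formulae for genome-wide association studies are usually derived from single-marker score statistics. We determine how far they can be improved by any analysis of the genotypes. We consider a logistic model with independent markers, unknown allele frequencies bounded away from zero and one, and fixed prevalence. Of the $m$ markers, $s$ are associated with disease, where $s\to\infty$, $s/m\to0$ and the standardized effects have a limiting distribution. The minimum sample size for a given power under false discovery rate control is asymptotically an explicit multiple of $s\log(m/s)$. We prove a lower bound for all procedures, attain it by an exhaustive search, and find the largest possible gain over thresholding of the score statistics. The constant remains finite when the study has no controls. Moreover, if the prevalence is below one half, the genetic variance is large enough and small effects are sufficiently common, then sampling only cases is the unique optimal design at every sufficiently high power.

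*Some key words:* Case-only design; False discovery rate; False non-discovery rate; Lower bound; Retrospective likelihood; Sparse logistic regression.

## 1. Introduction

A genome-wide association study must be large enough to separate the disease-associated markers from a far greater number of irrelevant ones. Xie et al. (2011) studied this requirement by reducing a case-control logistic model to a sparse normal mixture for the single-marker score statistics. They derived the sample size needed to control both the false discovery and false non-discovery rates, and observed that no procedure can do with fewer individuals. Sharp limits for such sequence models have since been developed by Butucea et al. (2018), Gao & Stoev (2020) and Abraham et al. (2024), and Gao (2019) applied them to the choice of the case fraction.

These optimality statements concern procedures that see one statistic per marker. The resulting sample size diverges as the case fraction approaches one, since without controls an unknown allele frequency cannot be told apart from an effect. The genotypes carry further information, however. Selection on an additive score induces negative correlation among its components (Bulmer, 1971), and ascertainment of cases is a selection of this kind (Yuan et al., 2020). Independence in the source population underlies case-only tests of interaction (Piegorsch et al., 1994), tests of Hardy–Weinberg disequilibrium among cases (Nielsen et al., 1998) and retrospective likelihood methods (Chatterjee & Carroll, 2005). Modelling ascertainment is also known to increase power in practice (Zaitlen et al., 2012; Hayeck et al., 2015). This work does not give the smallest possible sample size, or say how many controls an optimal study should have.

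The closest theoretical results concern prospective sampling from a known covariate distribution. Scarlett & Cevher (2017) gave upper and lower bounds for partial support recovery, and Reeves et al. (2019) and Niles-Weed & Zadik (2021) proved all-or-nothing thresholds. Luneau et al. (2020) found the limiting mean squared error in generalized linear models with Gaussian covariates, a known finitely supported coefficient distribution and $s/m\asymp m^{-\beta}$, $\beta<1/9$. Our variational problem has the same form as theirs. The information function entering it is different, because case-control sampling makes the covariate distribution depend on the support, and each marker has its own nuisance parameter.

In this paper we obtain the first-order minimum sample size in the joint logistic model from which Xie et al. (2011) start, at fixed prevalence and for every case fraction. Allele frequencies and effect sizes may vary across markers. There are three main consequences.

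First, with fixed odds ratios and $s=m^{1-\beta}$, the necessary sample size has order $m^{1-\beta}\log m$, whereas the single-marker approximation gives order $\log m$. Second, the largest gain over correctly calibrated score tests has a closed form, and it is unbounded when the genetic variance diverges. Third, controls are unnecessary and can be wasteful. With equal fixed effects and prevalence $0.1$, an optimal analysis of $1.31\,s\log(m/s)$ cases matches score tests on $2.10\,s\log(m/s)$ individuals in a balanced study. Under the conditions of Theorem 3, the best design for high power has no controls at all.

## 2. Problem setup and score statistics

In the source population the genotypes $G_i\sim\mathrm{Bin}(2,p_i)$ $(i=1,\ldots,m)$ are independent, and the disease status $Y$ satisfies

$$\operatorname{logit}\{\mathrm{pr}(Y=1\mid G)\}=b_0+\sum_{i=1}^m b_iG_i .\tag{1}$$

Let $S=\{i\ge1:b_i\ne0\}$, $s=|S|$ and $L=\log(m/s)$. Define

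$$\sigma_i^2=2p_i(1-p_i),\quad g_i=\frac{G_i-2p_i}{\sigma_i},\quad h_m^2=\sum_{i=1}^m b_i^2\sigma_i^2,\quad a_i=\frac{b_i\sigma_i}{h_m}.$$

Thus $h_m^2$ is the genetic variance of the log odds, $a$ is a unit vector, and $Z=\langle a,g\rangle$ is the standardized risk score. All limits are as $m\to\infty$ unless stated otherwise. The sequence $s=s_m$ and a constant $p_*\in(0,1/2)$ are fixed throughout.

*Condition* 1. We have $s\to\infty$, $s/m\to0$ and $p_*\le p_i\le1-p_*$ for all $i$.

*Condition* 2. We have $h_m\to h\in(0,\infty]$ and $\mathrm{pr}(Y=1)\to D\in(0,1)$.

*Condition* 3. The empirical distribution of $sa_i^2$ $(i\in S)$ converges weakly to a distribution $F$ on $(0,\infty)$ with mean one.

A sequence of models satisfying these conditions is said to have type $(h,D,F)$. Odds ratios that do not shrink with $m$ correspond to $h=\infty$.

Condition 3 makes the values $sa_i^2$ uniformly integrable, so $\max_i|a_i|\to0$. Uniformly in $k\le s$, the sum of the $k$ largest $a_i^2$ is $H(k/s)+o(1)$, where

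$$H(u)=\int_0^uF^{-1}(1-x)\,dx$$

is concave and strictly increasing on $[0,1]$. The score $Z$ is asymptotically standard normal, and the risk given $Z=z$ tends to

$$q(z)=[1+\exp\{-h(z-z_*)\}]^{-1}\qquad(z\neq z_*).$$

Here $q(z)$ means $\mathrm I(z>z_*)$ when $h=\infty$, and $z_*$ is determined by $\int q\varphi=D$, with $\varphi$ the standard normal density.

The study samples $n_1=\lfloor rn\rfloor$ cases and $n_0=n-n_1$ controls independently from the distributions of $G$ given $Y$. The case fraction $r\in[0,1]$ is fixed in advance, and we write $r_1=r$, $r_0=1-r$, $D_1=D$ and $D_0=1-D$. We calibrate the sample size by

$$n/(sL)\to c\in(0,\infty).$$

A procedure selects a set $\hat S$ of markers. Its power is $E|\hat S\cap S|/s$, and its marginal false discovery rate is $\mathrm{mFDR}=E|\hat S\setminus S|/E|\hat S|$, with $0/0=0$. If $\mathrm{mFDR}\le\alpha<1$, then $E|\hat S|\le s/(1-\alpha)$. Power $u$ is then equivalent to a marginal false non-discovery rate of $\{1+o(1)\}(1-u)s/m$, so these are the criteria used by Xie et al. (2011).

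Let $W_t$ be a standard Brownian motion, and in this limiting model let $\mathrm{pr}(Y=1\mid W)=q(W_1)$. The variable $W_t$ represents the part of the risk score due to markers that explain a fraction $t$ of its variance. Put

$$\mu_y=E(W_1\mid Y=y),\qquad\Delta=\mu_1-\mu_0>0,\qquad\lambda=r\mu_1+(1-r)\mu_0 .$$

For $0<r<1$, the score statistic of marker $i$ is $X_i=\sum_jG_{ij}(Y_j-\bar Y)/\{nr(1-r)\sigma_i^2\}^{1/2}$, where $j$ indexes individuals. A threshold rule selects the markers for which $|X_i|$ exceeds a common nonrandom value. These rules provide our benchmark.

PROPOSITION 1. *Consider models of type $(h,D,F)$, let $r,u,\alpha\in(0,1)$, and put*

$$c_{\rm sc}(u,r)=\frac{2}{r(1-r)\Delta^2H'(u-)} .\tag{2}$$

*If $c>c_{\rm sc}(u,r)$, some threshold rule has $\mathrm{mFDR}\to0$ and power at least $u-o(1)$. If $c<c_{\rm sc}(u,r)$, the power of every threshold rule with $\mathrm{mFDR}\le\alpha$ has upper limit less than $u$.*

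## 3. Marker recovery

### 3·1. A lower bound for all procedures

Write $\mathrm{KL}$ for Kullback–Leibler divergence and $\mathcal L$ for the law of a random variable. Define $K(0)=0$ and, for $0<t\le1$,

$$\begin{aligned}K(t)&=\sum_{y=0}^1r_y\,\mathrm{KL}\{\mathcal L(W_t-\lambda t\mid Y=y),N(0,t)\}\\&=\frac{r(1-r)\Delta^2t}{2}+\sum_{y=0}^1r_y\,\mathrm{KL}\{\mathcal L(W_t-\mu_yt\mid Y=y),N(0,t)\}.\end{aligned}\tag{3}$$

The first term on the second line is the information in the difference between cases and controls, and it is the only term that appears in (2). The remaining terms measure the distortion of the score within each group. They persist when $r=1$.

Let $J(v)=K\{H(v)\}$, let $\bar J$ be the least concave majorant of $J$ on $[0,1]$, and define

$$c^*(u,r)=1/\bar J'(u-)\qquad(0<u<1).\tag{4}$$

This constant is positive and finite for every $r\in[0,1]$.

THEOREM 1. *Fix a type $(h,D,F)$, $r\in[0,1]$, $u,\alpha\in(0,1)$ and $p\in(p_*,1-p_*)$. If $c<c^*(u,r)$, there is a $\delta>0$ with the following property. For every sequence of procedures there is a sequence of models of this type, with $\max_i|p_i-p|\to0$, such that for each sufficiently large $m$ either $\mathrm{mFDR}>\alpha$ or the power is less than $u-\delta$.*

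The procedures may be randomized and may use $s$, $h$, $D$, $F$ and $p$. The least favourable models shift the population allele frequencies of the associated markers just enough to cancel the effect of ascertainment on their frequencies in the pooled sample.

### 3·2. A procedure attaining the bound

A weighted sum of many irrelevant markers is nearly normal, with the same mean in cases and controls and a variance determined by the allele frequencies. We search for a sum that departs from this description, in the spirit of projection pursuit (Huber, 1985). The tuning parameters are an integer $B\ge3$ and a number $\eta>0$.

*Algorithm* 1. Selection by penalized goodness of fit.

*Step* 1. Divide the real line into intervals $I_1,\ldots,I_B$ of equal standard normal probability. Compute the pooled sample allele frequencies $\hat p_i$.

*Step* 2. Call $\nu\in\{-B,\ldots,B\}^m$ a candidate if its number $k(\nu)$ of nonzero entries satisfies
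$$(n/\log m)^{1/2}\le k(\nu)\le m/2,\qquad\log\binom m{k(\nu)}\le n\log B .$$

*Step* 3. For a location $x$ and scale $\tau$, let $N_{ye}$ count the individuals in group $y$ with $(\langle\nu,G\rangle-x)/\tau\in I_e$, and put
$$T(\nu;x,\tau)=\sum_{y}\sum_{e=1}^BN_{ye}\log(BN_{ye}/n_y),$$
where zero counts contribute zero. Let $T(\nu)$ be its minimum over $x\in\mathbb R$ and $|\tau/\hat\tau(\nu)-1|\le1/B$, where $\hat\tau(\nu)^2=\sum_i2\nu_i^2\hat p_i(1-\hat p_i)$. Set $T(\nu)=0$ if $\hat\tau(\nu)=0$.

*Step* 4. Select the support of a candidate that maximizes $T(\nu)-(1+\eta)\log\binom m{k(\nu)}$.

THEOREM 2. *Fix a type $(h,D,F)$, $r\in[0,1]$, $u\in(0,1)$ and $\delta>0$, and suppose that $c>c^*(u,r)$. For all sufficiently small $\eta$ there is a $B_0$ such that the following holds for $B\ge B_0$. Along every sequence of models of this type, Algorithm* 1 *has $\mathrm{mFDR}\le\delta$ and power at least $u-\delta$ for all sufficiently large $m$.*

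The algorithm does not use $s$, $h$, $D$ or $F$, although the admissible range of its tuning parameters depends on the type. Theorems 1 and 2 identify

$$n^*=c^*(u,r)\,s\log(m/s)$$

as the first-order minimum sample size. It does not depend on the false discovery level.

*Remark* 1. If the allele frequencies are known, both theorems hold with $K(t)+\lambda^2t/2$ in place of $K(t)$. One can then take $p_i=p$ for all $i$ in Theorem 1, and Step 3 uses the population mean and standard deviation of $\langle\nu,G\rangle$. Thus knowledge of the frequencies does not change the order of $n^*$.

COROLLARY 1. *If $F$ is the point mass at one, then $n^*=sL/K(1)$ for every $u\in(0,1)$. In particular, suppose that Condition* 1 *holds, the prevalence tends to $D\in(0,1)$, all associated markers have the same fixed log odds ratio $b>0$, and $\max_i|p_i-p|\to0$. Then*

$$n^*=s\log(m/s)\left\{r\log\frac1D+(1-r)\log\frac1{1-D}-\frac{(r-D)^2\Delta^2}2\right\}^{-1},\tag{5}$$

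*where $\Delta=\varphi\{\Phi^{-1}(D)\}/\{D(1-D)\}$ and $\Phi$ is the standard normal distribution function.*

Formula (5) does not involve $b$. The formulae of Xie et al. (2011) identify marginal with conditional odds ratios, an approximation intended for rare diseases. It fails when the number of fixed effects grows at fixed prevalence, which explains the difference in order noted in § 1. Proposition 1 uses the true marginal effects, so the next comparison is unaffected by that approximation.

COROLLARY 2. *For $r,u\in(0,1)$ and every type, $c^*(u,r)<c_{\rm sc}(u,r)$. If $h<\infty$, then*

$$\sup_F\frac{c_{\rm sc}(u,r)}{c^*(u,r)}=\frac1{\mathrm{corr}^2\{Y,\,Y-q(W_1)\}},\tag{6}$$

*where the correlation is computed in the mixture with case fraction $r$. If $h=\infty$, the supremum is infinite.*

### 3·3. Illustration

Table 1 evaluates (2) and (5). Threshold rules are best at $r=1/2$, whereas (5) is minimized at $r=D+\Delta^{-2}\log\{(1-D)/D\}$ for the prevalences shown. At $r=D=1/2$ the ratio of the two sample sizes is exactly $\pi\log2$. In the last three rows, an optimal analysis without controls needs fewer individuals than a threshold rule under any allocation.

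Table 1. *Limiting sample size divided by $s\log(m/s)$, for equal fixed effects*

| $D$ | Threshold rule, $r=1/2$ | Optimal, $r=1/2$ | Optimal, $r=1$ | Best $r$ | Optimal, best $r$ |
|---|---|---|---|---|---|
| 0.50 | 3.14 | 1.44 | 2.67 | 0.50 | 1.44 |
| 0.20 | 2.61 | 1.28 | 1.59 | 0.65 | 1.23 |
| 0.10 | 2.10 | 1.11 | 1.31 | 0.68 | 1.04 |
| 0.01 | 1.10 | 0.70 | 0.95 | 0.64 | 0.66 |

## 4. Optimal designs without controls

The best designs in Table 1 include controls. When effects are unequal, high power requires finding weak markers after most of the risk score has been identified, and the conclusion can change.

*Condition* 4. If $h<\infty$, then $F(x)>0$ for every $x>0$. If $h=\infty$, then $\limsup_{x\downarrow0}F(x)/x=\infty$.

The condition holds if the limiting distribution of the effects $s^{1/2}a_i$ has a density that is positive and continuous at zero.

THEOREM 3. *Let the type $(h,D,F)$ satisfy Condition* 4.

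(i) *Suppose that $h=\infty$ and $D<1/2$, or that $h<\infty$ and*

$$h^2\big[\mathrm{var}\{q(W_1)\mid Y=1\}-\mathrm{var}\{q(W_1)\mid Y=0\}\big]>\Delta^2 .\tag{7}$$

*Then there is a $u_0<1$ such that $c^*(u,1)<c^*(u,r)$ for all $u\in(u_0,1)$ and all $r\in[0,1)$.*

(ii) *For each $D<1/2$, inequality* (7) *holds for all sufficiently large finite $h$. If $h<\infty$ and* (7) *is strictly reversed, then $r=1$ is not optimal for $u$ near one.*

(iii) *If $h=\infty$, then $c^*(u,1)/c^*(u,r)\to r+(1-r)D/(1-D)$ as $u\to1$.*

Part (iii) says that at high power a control is worth $D/(1-D)$ of a case. Once the score is nearly known, the information about the remaining markers comes from individuals whose score is close to $z_*$. Such individuals are $(1-D)/D$ times as common among cases as among controls.

Joint analysis also changes how the sample size depends on the non-discovery rate.

COROLLARY 3. *Suppose that $h=\infty$ and the standardized effects are normally distributed in the limit, so that $F$ is the $\chi^2_1$ distribution. As $u\to1$,*

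$$c^*(u,r)\asymp(1-u)^{-1/2}\quad(0\le r\le1),\qquad c_{\rm sc}(u,r)\asymp(1-u)^{-2}\quad(0<r<1).$$

## 5. Discussion

Our results delimit the optimality of sample size formulae based on score statistics. The right-hand side of (6) tends to one as $h\to0$, so little can be gained when the total genetic effect is weak. When it is strong, both the analysis and the allocation suggested by score statistics can be far from optimal.

The results have four limitations. They are first-order limits as $\log(m/s)\to\infty$, and this quantity is only moderately large in real studies, so Table 1 is not a finite-sample recommendation. Algorithm 1 is an exhaustive search, and we do not know whether (4) can be attained in polynomial time. Independence of the markers in the source population is essential to our analysis of cases alone, since linkage disequilibrium or population structure would also distort the distribution of a score. Finally, although the lower bound applies to exact recovery as well, we prove attainability only for a fixed fraction of the associated markers.

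## Appendix

We first establish four lemmas and then prove the results in the text. Throughout, $\xi$ is a standard normal variable independent of $(W,Y)$, $|w|$ is the Euclidean norm, and empty groups are ignored. Condition 1 implies that $s$, $L$ and $\log m$ are all $o(n)$.

LEMMA A1. *The function $K$ is continuous, strictly increasing and strictly convex on $[0,1]$. For $0\le t<1$,*

$$2K'(t)=r(1-r)\Delta^2+r\Gamma_1(t)+(1-r)\Gamma_0(t),\tag{A1}$$

*where $\Gamma_y$ is strictly increasing, does not depend on $r$, and satisfies $\Gamma_y(0)=0$. As $t\to1$, $\Gamma_y(t)\to h^2\mathrm{var}\{q(W_1)\mid Y=y\}$ if $h<\infty$, and*

$$\Gamma_y(t)\sim D_y^{-1}(1-t)^{-1/2}\varphi(z_*)\int\varphi^2/\Phi\qquad\text{if }h=\infty.$$

*Proof.* Let $q_y(t,x)=\mathrm{pr}(Y=y\mid W_t=x)$ and $\ell_y=\partial_x\log q_y$. The process $M_y(t)=q_y(t,W_t)/D_y$ is a bounded continuous martingale on $[0,1]$. Given $Y=y$, the variable $W_t$ has mean $t\mu_y$ and density $q_y(t,\cdot)/D_y$ relative to $N(0,t)$. Hence

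$$K(t)=\sum_yr_yE\{M_y(t)\log M_y(t)\}-\lambda^2t/2,$$

which is continuous.

Gaussian integration by parts and the Cauchy–Schwarz inequality give $(\partial_xq_y)^2\le q_y/(1-t)$. By Itô's formula, $E(M_y\log M_y)$ therefore has derivative $E\{\ell_y(t,W_t)^2\mid Y=y\}/2$. This is Föllmer's representation of entropy; see Lehec (2013).

Since $\partial_xq_y(t,W_t)$ is a martingale on $[0,1)$, the process $\ell_y(t,W_t)$ is a martingale given $Y=y$, and it starts at $\mu_y$. Taking $\Gamma_y(t)$ to be its conditional variance yields (A1). If $\Gamma_y(t)=\Gamma_y(t')$ with $t<t'<1$, then $\ell_y(t',W_{t'})=\ell_y(t,W_t)$ almost surely, so $\ell_y(t',\cdot)$ is constant. This is impossible because $q_y(t',\cdot)$ is bounded and nonconstant. Thus $\Gamma_y$ is strictly increasing.

If $h<\infty$, then $|\ell_y|\le h$ and $\ell_y(t,W_t)\to h\{y-q(W_1)\}$. If $h=\infty$, then

$$E\{\ell_y(t,W_t)^2\mid Y=y\}=\frac1{D_y(1-t)}E\left[\frac{\varphi^2}{\Phi}\left\{\frac{(2y-1)(W_t-z_*)}{(1-t)^{1/2}}\right\}\right].$$

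A change of variable and dominated convergence complete the proof. □

We shall use the identity

$$\bar J'(u-)=\inf_{0\le v<u}\ \max_{u\le v'\le1}\frac{J(v')-J(v)}{v'-v}.\tag{A2}$$

It holds because each side is at least $x$ exactly when $J(v)-xv$ has a maximizer in $[u,1]$. Put

$$\Psi(v)=cJ(v)-v,\qquad\Psi^*=\max_{0\le v\le1}\Psi(v).$$

By (A2), all maximizers of $\Psi$ are less than $u$ if $c<c^*(u,r)$, and all are at least $u$ if $c>c^*(u,r)$.

For $\rho^2\le\kappa$, let $P_y^{\rho,\kappa}$ be the law of $\rho W_1+(\kappa-\rho^2)^{1/2}\xi-\rho\lambda$ given $Y=y$. If $\rho\ne0$ and $t=\rho^2/\kappa$, this is the conditional law of $\pm(\kappa/t)^{1/2}(W_t-\lambda t)$. Consequently

$$\sum_yr_y\int x\,dP_y^{\rho,\kappa}(x)=0,\qquad\sum_yr_y\mathrm{KL}\{P_y^{\rho,\kappa},N(0,\kappa)\}=K(\rho^2/\kappa).\tag{A3}$$

These identities also hold for $\rho=0$, with $0/0=0$. Let $\mathcal G$ be the $\sigma$-field generated by the sampled genotypes at the markers in $S$.

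LEMMA A2. *Consider models of type $(h,D,F)$.*

(i) *We have $\sum_{i\in S}\{E(g_i\mid Y=y)-\mu_ya_i\}^2\to0$, and $\max_{i\le m}|\hat p_i-p_i|\to0$ in probability.*

(ii) *There are events $\mathcal E_m\in\mathcal G$, with probabilities tending to one, that have the following property. Take any outcomes in $\mathcal E_m$ and any vectors $w$ supported on $S$ such that, along a subsequence, $\max_i|w_i|\to0$, $|w|^2\to\kappa<\infty$ and $\langle w,a\rangle\to\rho$. Along that subsequence, the empirical distribution of $\langle w,g\rangle-\rho\lambda$ in group $y$ converges weakly to $P_y^{\rho,\kappa}$, and its mean over the whole sample tends to zero.*

*Proof.* For such $w$, Lindeberg's theorem shows that in the source population $(\langle w,g\rangle,Z)$ converges in law to $\{\rho W_1+(\kappa-\rho^2)^{1/2}\xi,W_1\}$. The risk function converges to $q$ uniformly outside each neighbourhood of $z_*$. Hence the law of $\langle w,g\rangle-\rho\lambda$ given $Y=y$ converges to $P_y^{\rho,\kappa}$. The conditional second moments are bounded, so also

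$$\langle w,e_y\rangle-\mu_y\langle w,a\rangle\to0,\qquad e_y=E(g\mid Y=y).\tag{A4}$$

The variable $Z-a_ig_i$ is independent of $G_i$ and is asymptotically standard normal uniformly in $i$. Thus $\mathrm{pr}(Y=y\mid G_i)\to D_y$ uniformly, and the entries of $e_y$ tend uniformly to zero. The vector $e_y$ is supported on $S$, and Bessel's inequality gives $|e_y|^2\le1/\mathrm{pr}(Y=y)$. Applying (A4) along subsequences to $w=e_y-\mu_ya$ proves the first assertion of (i). The second follows from Hoeffding's inequality, since $\log m=o(n)$.

Half-spaces in $\mathbb R^s$ have Vapnik–Chervonenkis dimension $s+1$. In each group, the expected supremum over half-spaces of the difference between the empirical and true probabilities for $(g_i)_{i\in S}$ is therefore $O\{(s/n)^{1/2}\}$ (Devroye & Lugosi, 2001, Chs. 3 and 4). The expected Euclidean error of the sample mean of this vector has the same order. Let $\mathcal E_m$ be the event that all these errors are at most $(s/n)^{1/4}$. Part (ii) follows from Markov's inequality and the first paragraph. □

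LEMMA A3. *Fix $\theta\in\mathbb R$, $C>1$, $\epsilon>0$ and a sequence $\delta_m\to0$. For $y=0,1$, let $f_y(x)=e^{-\theta x}\psi_y(x)$, where $\psi_y$ takes values in $[1/C,C]$, has Lipschitz constant at most $C$, and $Ef_y(\xi)\le e^\epsilon$. Let $V=\langle w,g\rangle-d$, where $w\in\mathbb R^m$ has $l$ nonzero entries in $S$ and*

$$\max_i|w_i|\le\delta_m,\qquad\big||w|^2-1\big|\le\delta_m,\qquad|d-\lambda\langle w,a\rangle|\le\delta_m .$$

*Then, uniformly in $w$, $d$, $\psi_0$, $\psi_1$ and the outcome in $\mathcal E_m$,*

$$n^{-1}\log E\Big\{\prod_{j=1}^nf_{Y_j}(V_j)\ \Big|\ \mathcal G\Big\}\le J(l/s)+\epsilon+o(1).$$

*Proof.* It suffices to show that every sequence of choices has a subsequence satisfying the bound. Write $V=V'+V''$, where $V''=\sum_{i\notin S}w_ig_i$. Pass to a subsequence on which $\sum_{i\in S}w_i^2\to\kappa$, $\langle w,a\rangle\to\rho$, $l/s\to v$, and each $\psi_y$ converges locally uniformly to some $\psi_y^\infty$. The Cauchy–Schwarz inequality gives $\rho^2\le\kappa H(v)$.

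The $V_j''$ are independent and identically distributed, and are independent of $\mathcal G$. The left-hand side of the claimed inequality therefore equals

$$n^{-1}\sum_j\{-\theta V_j'+\log\chi_{Y_j}(V_j')\},\qquad\chi_y(x)=E\{e^{-\theta V''}\psi_y(x+V'')\}.\tag{A5}$$

The variables $V''$ are centred, uniformly sub-Gaussian and converge in law to $N(0,1-\kappa)$. Hence the $\chi_y$ are uniformly Lipschitz and bounded away from zero and infinity. They converge locally uniformly to functions $\chi_y^\infty$, defined in the same way from $\psi_y^\infty$ and $N(0,1-\kappa)$.

Put $\tilde f_y(x)=e^{-\theta x}\chi_y^\infty(x)$. By Lemma A2(ii) and the first identity in (A3), expression (A5) converges to $\sum_yr_y\int\log\tilde f_y\,dP_y^{\rho,\kappa}$. Also

$$E\tilde f_y(\kappa^{1/2}\xi)=E\{e^{-\theta\xi}\psi_y^\infty(\xi)\}\le e^\epsilon.$$

The inequality $\int\log f\,dP\le\mathrm{KL}(P,P')+\log\int f\,dP'$ and (A3) now bound the limit by $K(\rho^2/\kappa)+\epsilon\le J(v)+\epsilon$. □

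For fixed $B$, Step 2 of the algorithm implies that all candidates satisfy $k(\nu)\to\infty$ and $k(\nu)=O(s)$ uniformly. Uniformly over $k=O(s)$,

$$\log\binom mk=kL+O(s).\tag{A6}$$

LEMMA A4. *Consider models of type $(h,D,F)$, and let $\epsilon>0$.*

(i) *Fix $B$. With probability tending to one, every candidate with $k$ nonzero entries, of which $l$ lie in $S$, satisfies*
$$T(\nu)\le nJ(l/s)+(k-l)L+\epsilon n .$$

(ii) *Fix $v\in(0,1]$. There is a $B_0$, depending only on the type and on $p_*$, $r$, $c$, $v$ and $\epsilon$, such that the following holds for $B\ge B_0$. Some nonrandom candidate $\nu^*$ with $\lfloor vs\rfloor$ nonzero entries satisfies $T(\nu^*)\ge n\{J(v)-\epsilon\}$ with probability tending to one.*

*Proof.* (i) Put $\tau(\nu)^2=\sum_i\nu_i^2\sigma_i^2$, $w_i=\nu_i\sigma_i/\tau(\nu)$ and $V=\langle w,g\rangle-\lambda\langle w,a\rangle$. Then $|w|=1$, and $\max_i|w_i|\to0$ uniformly over candidates. By Lemma A2(i), with probability tending to one $\tau(\nu)$ is a permitted scale for every $\nu$. On this event $T(\nu)\le T^0(\nu)$, where $T^0$ is the statistic computed from the cell counts of the $V_j$.

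There are at most $(n+1)^{2B}$ possible tables of counts. For each table, the step function equal to $BN_{ye}/n_y$ on $I_e$ takes values in $[0,B]$ and has standard normal mean one. It is dominated by a function $f_y$ of the kind in Lemma A3, with $\theta=0$, $Ef_y(\xi)\le e^{\epsilon/2}$ and $C$ depending only on $B$ and $\epsilon$. The quantity $\exp T^0(\nu)$ is at most the sum over tables of $\prod_jf_{Y_j}(V_j)$. Hence on $\mathcal E_m$,

$$E\{\exp T^0(\nu)\mid\mathcal G\}\le\exp[n\{J(l/s)+\epsilon/2+o(1)\}].$$

The number of candidates with given $(k,l)$ is at most $2^s\binom m{k-l}(2B)^k=\exp\{(k-l)L+O(s)\}$. Markov's inequality and a union bound prove (i).

(ii) Let $A$ consist of the $\lfloor vs\rfloor$ markers with the largest $|a_i|$, and let $a_A$ equal $a$ on $A$ and zero elsewhere. Define

$$\nu_i^*=\operatorname{sign}(a_i)\min\{B,\lceil(Bs)^{1/2}|a_i|/\sigma_i\rceil\}\quad(i\in A),$$

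and $\nu_i^*=0$ otherwise. If $c\log B>1$, this is a candidate for large $m$. The vector $\tilde w_i=\nu_i^*\sigma_i/(Bs)^{1/2}$ satisfies

$$|\tilde w-a_A|^2\le B^{-1}+\sum_ia_i^2\,\mathrm I(sa_i^2>B\sigma_i^2).$$

The upper limit of the right-hand side is at most $B^{-1}+\int x\,\mathrm I\{x\ge2Bp_*(1-p_*)\}\,dF(x)$, which vanishes as $B\to\infty$. Thus, for $w=\tilde w/|\tilde w|$, every limit point $\rho$ of $\langle w,a\rangle$ lies within $\epsilon_B$ of $\rho_0=H(v)^{1/2}$. Here $\epsilon_B$ depends only on $B$, $F$, $p_*$ and $v$, and $\epsilon_B\to0$ as $B\to\infty$.

For a law $P$, write $\mathrm{KL}_B(P)=\sum_eP(I_e)\log\{BP(I_e)\}$. Let $P_y(\rho,x,\tau)$ be the image of $P_y^{\rho,1}$ under $z\mapsto(z-x)/\tau$. The laws $P_y^{\rho,1}$ have continuous distribution functions, so the convergence of distribution functions in Lemma A2(ii) is uniform. Together with Lemma A2(i), this gives $T(\nu^*)/n\ge\mathcal I_B-o_p(1)$, where

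$$\mathcal I_B=\inf\sum_yr_y\mathrm{KL}_B\{P_y(\rho,x,\tau)\}.$$

The infimum is over $|\rho|\le1$, $|\rho-\rho_0|\le\epsilon_B$, $x\in\mathbb R$ and $|\tau-1|\le2/B$.

It remains to show that $\liminf_{B\to\infty}\mathcal I_B\ge J(v)$. We have $\mathrm{KL}_B(P)=\mathrm{KL}\{P^B,N(0,1)\}$, where $P^B$ has density $BP(I_e)\varphi$ on $I_e$. The distribution functions of $P$ and $P^B$ agree at the cell boundaries, which become dense in $\mathbb R$. Take approximate minimizers $(\rho_B,x_B,\tau_B)$, and pass to a subsequence with $x_B\to x\in[-\infty,\infty]$.

If $x$ is infinite, the mass of $P_y(\rho_B,x_B,\tau_B)^B$ escapes to infinity and its divergence tends to infinity. Otherwise this law converges weakly to $P_y(\rho_0,x,1)$. Lower semicontinuity of the divergence and (A3) then bound the lower limit from below by $K(\rho_0^2)+x^2/2\ge J(v)$. □

*Proof of Theorem* 1. All maximizers of $\Psi$ are less than $u$. Choose $u'\in(0,u)$ such that

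$$\gamma=\Psi^*-\max_{v\ge u'}\Psi(v)>0 .$$

*Step* 1: *a prior on models.* Let $Q$ be the law under which all genotypes are independent $\mathrm{Bin}(2,p)$. Put $\sigma^2=2p(1-p)$ and $\tilde g_i=(G_i-2p)/\sigma$. Take the unit vector with entries $[H(i/s)-H\{(i-1)/s\}]^{1/2}$ for $i\le s$ and zero otherwise, and let $\omega$ be a uniformly random permutation of it. Write $V^\omega=\langle\omega,\tilde g\rangle$.

Given $\omega$, let the source population have density proportional to $\exp(-\lambda V^\omega)$ relative to $Q$. Its markers are independent binomial variables with $\operatorname{logit}p_i=\operatorname{logit}p-\lambda\omega_i/\sigma$. Let

$$\mathrm{pr}(Y=1\mid G)=\tilde q_1(V^\omega+\lambda),\qquad\tilde q_1(z)=[1+\exp\{-\tilde h_m(z-z_*)\}]^{-1},$$

where $\tilde h_m$ is any sequence of positive numbers tending to $h$, and put $\tilde q_0=1-\tilde q_1$. Taylor expansion gives

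$$\tilde g_i=(\sigma_i/\sigma)g_i-\lambda\omega_i+O(\omega_i^2),\qquad\max_i|\sigma_i/\sigma-1|\to0,\tag{A7}$$

with a nonrandom remainder. Hence $a_i=\{1+o(1)\}\omega_i$ uniformly, and $V^\omega+\lambda=\{1+o(1)\}Z+o(1)$. These are therefore models (1) of type $(h,D,F)$ with $\max_i|p_i-p|\to0$. They differ only in the labelling of the markers, so all limits below are uniform in $\omega$.

The likelihood ratio of the sample relative to $Q$ is

$$\Lambda(\omega)=\prod_j\tilde q_{Y_j}(V_j^\omega+\lambda)\exp(-\lambda V_j^\omega)/C_{Y_j},$$

where $C_y=E_Q\{\tilde q_y(V^\omega+\lambda)\exp(-\lambda V^\omega)\}\to D_ye^{\lambda^2/2}$. Let $\omega'$ be an independent draw from the prior, with support $S'$, and put

$$\bar\Lambda=E_{\omega'}\Lambda(\omega'),\qquad\bar\Lambda_1(\omega)=E_{\omega'}\{\Lambda(\omega')\,\mathrm I(|S'\cap S|\ge u's)\}.$$

Fix $\epsilon>0$ with $c\epsilon<\gamma/16$.

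*Step* 2: *an upper bound for $\bar\Lambda_1$.* The functions $\tilde q_y$ converge uniformly outside each neighbourhood of $z_*$. We can therefore find fixed Lipschitz functions $\psi_y$, bounded away from zero and infinity, such that $\psi_y\ge\tilde q_y(\cdot+\lambda)/C_y$ for large $m$ and $E\{e^{-\lambda\xi}\psi_y(\xi)\}\le e^\epsilon$.

By (A7), under model $\omega$ we have $V^{\omega'}=\langle w,g\rangle-d$, with $w_i=\omega_i'\sigma_i/\sigma$ and $d=\lambda\langle w,a\rangle+o(1)$ uniformly in $\omega'$. Thus Lemma A3 applies with $\theta=\lambda$. The prior probability that $|S'\cap S|=l$ is at most $\binom sl(s/m)^l\le2^se^{-lL}$. On $\mathcal E_m$ it follows that

$$E\{\bar\Lambda_1(\omega)\mid\omega,\mathcal G\}\le\sum_{l\ge u's}2^se^{-lL}e^{n\{J(l/s)+\epsilon+o(1)\}}\le e^{sL\{\Psi^*-\gamma+c\epsilon+o(1)\}}.$$

By Markov's inequality, with probability tending to one,

$$\bar\Lambda_1(\omega)\le\exp\{sL(\Psi^*-3\gamma/4)\}.\tag{A8}$$

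*Step* 3: *a lower bound for $\bar\Lambda$.* The marginal density of the data relative to $Q$ is $\bar\Lambda$. For any statistic $R\ge0$ with $E_QR\le1$,

$$\mathrm{pr}(\bar\Lambda<e^{-\epsilon n}R)=E_Q\{\bar\Lambda\,\mathrm I(\bar\Lambda<e^{-\epsilon n}R)\}\le e^{-\epsilon n}.\tag{A9}$$

If $\Psi^*=0$, take $R=1$. Otherwise let $v>0$ maximize $\Psi$, and choose $B$ as in Lemma A4(ii). Let $T^Q(\nu)$ be $T(\nu;x,\tau)$ evaluated at the mean and standard deviation of $\langle\nu,G\rangle$ under $Q$. Take $R$ to be $e^{-\epsilon n}$ times the average of $\exp T^Q(\nu)$ over the candidates with $\lfloor vs\rfloor$ nonzero entries.

Under $Q$, the Berry–Esseen theorem shows that all cell probabilities are $\{1+o(1)\}/B$, uniformly in $\nu$. The multinomial coefficient for group $y$ is at most $\prod_e(n_y/N_{ye})^{N_{ye}}$. Each table therefore has probability at most $\exp\{-T^Q+o(n)\}$. Summing over tables gives $E_Q\exp T^Q(\nu)\le e^{o(n)}$, so $E_QR\le1$ for large $m$.

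Under model $\omega$, Lemma A2(i) and (A7) show that the scale used in $T^Q$ is permitted in Step 3 of the algorithm with probability tending to one. Lemma A4(ii) then gives $T^Q(\nu^*)\ge T(\nu^*)\ge n\{J(v)-\epsilon\}$. The average defining $R$ has $\exp\{vsL+O(s)\}$ terms, so $R\ge\exp[sL\{\Psi^*-2c\epsilon-o(1)\}]$ with probability tending to one.

In either case, (A9) shows that with probability tending to one,

$$\bar\Lambda\ge\exp\{sL(\Psi^*-\gamma/4)\}.\tag{A10}$$

*Step* 4: *arbitrary procedures.* Let $\mathcal A$ be the event that $\bar\Lambda_1(\omega)/\bar\Lambda\le e^{-\gamma sL/2}$. By (A8) and (A10), $\mathrm{pr}(\mathcal A)\to1$. For any data and any set $A$ of $\lceil u's\rceil$ markers,

$$\mathrm{pr}(A\subset S,\ \mathcal A\mid\text{data})\le e^{-\gamma sL/2}.$$

Indeed, if the left-hand side is positive, then $\mathcal A$ holds for some $\omega$ whose support contains $A$. Every support containing $A$ overlaps that support in at least $u's$ places. The posterior probability that $A\subset S$ is therefore at most $\bar\Lambda_1(\omega)/\bar\Lambda$.

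Summing over the subsets $A$ of $\hat S$ gives, for every procedure,

$$\mathrm{pr}(|\hat S|\le sL^{1/2},\ |\hat S\cap S|\ge u's)\le\mathrm{pr}(\mathcal A^c)+2^{sL^{1/2}}e^{-\gamma sL/2}\to0 .$$

If $\mathrm{mFDR}\le\alpha$ for every $\omega$, then $E|\hat S|\le s/(1-\alpha)$, so $\mathrm{pr}(|\hat S|>sL^{1/2})\le L^{-1/2}/(1-\alpha)$. The power averaged over $\omega$ is then at most $u'+o(1)$. The theorem follows with $\delta=(u-u')/2$. □

*Proof of Theorem* 2. Let $v^*\ge u$ be the smallest maximizer of $\Psi$. For $\delta'\in(0,u)$, put

$$\gamma=\Psi^*-\max_{v\le v^*-\delta'}\Psi(v)>0.$$

Take $\eta<\gamma/2$ and then $\epsilon>0$ with $3c\epsilon<\min(\gamma/2,\eta\delta')$. Let $B_0$ be given by Lemma A4(ii) for $v^*$ and $\epsilon$.

Suppose that the selected candidate has $k$ nonzero entries, of which $l$ lie in $S$. Its criterion is at least that of $\nu^*$. By both parts of Lemma A4 and (A6), with probability tending to one,

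$$\Psi^*-\Psi(l/s)+\eta(k/s-v^*)\le3c\epsilon .$$

This gives $k/s\le v^*+\delta'$. It also gives $\Psi^*-\Psi(l/s)<\gamma$, so $l/s>v^*-\delta'$, and hence $k-l\le2\delta's$.

Since $k=O(s)$ on every outcome, the power is at least $u-\delta'-o(1)$ and $\mathrm{mFDR}\le2\delta'/(u-\delta')+o(1)$. Taking $\delta'$ small enough proves the theorem. □

*Proof of Remark* 1. In Lemma A3 take $\theta=0$ and $d=0$. The limiting laws are shifted by $\rho\lambda$, which adds $t\lambda^2/2$ to the divergence in (A3), with $t=\rho^2/\kappa$. The first identity in (A3) is not needed there because $\theta=0$.

In Lemma A4(i) take $V=\langle w,g\rangle$. In part (ii) the location is now fixed at $x=-\rho\lambda$, so the final lower bound is $K(\rho_0^2)+\rho_0^2\lambda^2/2$. Both lemmas thus hold for the modified $K$, which is again continuous and increasing. The proofs of the theorems then apply, with $\lambda$ replaced by zero in the construction of the prior and in Step 2. □

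*Proof of Proposition* 1. Put $\kappa=cr(1-r)\Delta^2/2$. The $X_i$ have uniformly bounded variances, so Lemma A2(i) gives

$$s^{-1}\sum_{i\in S}E\{X_i/(2L)^{1/2}-(\kappa s)^{1/2}a_i\}^2\to0 .$$

For $i$ drawn uniformly from $S$, the variable $X_i^2/(2L)$ therefore converges in law to $\kappa\zeta$, where $\zeta\sim F$.

For a standardized sum of $n$ independent, uniformly bounded variables with total variance of order $n$, Kolmogorov's exponential bounds give upper tail probability $\exp[-z^2\{1+o(1)\}/2]$ at $z$, when $z\to\infty$ and $z=o(n^{1/2})$ (Petrov, 1975, Ch. 10). For fixed $x>0$, the threshold $(2xL)^{1/2}$ therefore yields $s\exp[\{1-x+o(1)\}L]$ expected false discoveries.

Control of $\mathrm{mFDR}$ thus forces the threshold to be at least $\{1-o(1)\}(2L)^{1/2}$, and the power is then at most $\mathrm{pr}(\kappa\zeta\ge1)+o(1)$. Any $x>1$ gives $o(s)$ expected false discoveries and power at least $\mathrm{pr}(\kappa\zeta>x)-o(1)$. Both claims follow from $H'(u-)=\sup\{z:\mathrm{pr}(\zeta\ge z)\ge u\}$. □

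*Proof of Corollary* 1. Here $J=K$ is convex, so $\bar J(v)=vK(1)$. If $h=\infty$, then $W_1$ given $Y=y$ is a standard normal variable conditioned on an event of probability $D_y$. Hence $K(1)=\sum_yr_y\log(1/D_y)-\lambda^2/2$. Also $\mu_1=\varphi(z_*)/D$ and $\mu_0=-\varphi(z_*)/(1-D)$, so $\lambda=(r-D)\Delta$. With $\tilde h_m=b\sigma s^{1/2}$, the models constructed for Theorem 1 have common log odds ratio $b$. □

*Proof of Corollary* 2. By (A1), $1/c_{\rm sc}(u,r)=K'(0)H'(u-)$. For $v<u\le v'$ we have $H(v')\ge u$. By convexity, the slope of $K$ over $[H(v),H(v')]$ lies between $K(u)/u$ and $K'(1-)$. Applying (A2) both to $J$ and to the concave function $H$ gives

$$1<\frac{K(u)}{uK'(0)}\le\frac{c_{\rm sc}(u,r)}{c^*(u,r)}\le\frac{K'(1-)}{K'(0)}.$$

Let $F$ put mass $\epsilon$ at $(1-\epsilon)/\epsilon$ and mass $1-\epsilon$ at $\epsilon/(1-\epsilon)$. For small $\epsilon<u$, the graph of $\bar J$ is the polygon through $(0,0)$, $(\epsilon,K(1-\epsilon))$ and $(1,K(1))$. The ratio is then $\{K(1)-K(1-\epsilon)\}/\{\epsilon K'(0)\}$, which tends to the upper bound as $\epsilon\to0$.

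By Lemma A1 this bound is infinite if $h=\infty$. If $h<\infty$, the proof of that lemma shows that $2K'(1-)$ is the variance of $h\{Y-q(W_1)\}$ in the case-control mixture, and that $2K'(0)$ is the variance of its conditional mean given $Y$. Since $Y$ is binary, (6) follows. □

*Proof of Theorem* 3. Write $K_r$ and $J_r$ to show the dependence on $r$. We first show that $\bar J_r'(u-)\to0$ as $u\to1$. By (A2), its upper limit is at most $\{J_r(1)-J_r(v)\}/(1-v)$ for every $v<1$. Take $v=1-F(x)$, so that $1-H(v)\le xF(x)$. By Lemma A1, the bound is $O(x)$ if $h<\infty$ and $O[\{x/F(x)\}^{1/2}]$ if $h=\infty$. Condition 4 makes it arbitrarily small.

Fix $v_0<1$. The terms with $v\le v_0$ in the infimum (A2) are at least $J_r(1)-J_r(v_0)>0$. For $u$ exceeding some $u_0(r,v_0)<1$, that infimum can therefore be restricted to $v>v_0$. Consequently, for every $r'\in[0,1]$ and $\kappa>0$,

$$K_{r'}'\le\kappa K_r'\ \text{on }(H(v_0),1)\quad\Longrightarrow\quad\bar J_{r'}'(u-)\le\kappa\bar J_r'(u-)\ \text{for }u>u_0(r,v_0).\tag{A11}$$

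Under either assumption in (i), Lemma A1 provides $\epsilon\in(0,1)$ and $v_0<1$ such that $\Gamma_0+\Delta^2\le(1-\epsilon)\Gamma_1$ on $(H(v_0),1)$. By (A1), $K_r'\le\{1-\epsilon(1-r)\}K_1'$ on this interval, simultaneously for all $r$. Now (A11) gives

$$c^*(u,1)\le\{1-\epsilon(1-r)\}c^*(u,r)\qquad\text{for }u>u_0(1,v_0),$$

which proves (i).

Applying (A11) in both directions gives

$$\lim_{u\to1}\frac{c^*(u,1)}{c^*(u,r)}=\lim_{t\to1}\frac{K_r'(t)}{K_1'(t)}.\tag{A12}$$

Part (iii) follows from Lemma A1. If $h<\infty$, then

$$2\{K_r'(1-)-K_1'(1-)\}=(1-r)\{r\Delta^2+\Gamma_0(1-)-\Gamma_1(1-)\}.$$

When (7) is strictly reversed, this is positive for some $r<1$, and (A12) proves the second claim in (ii).

Finally, fix $D<1/2$ and let $h\to\infty$. Then $z_*\to z_D=\Phi^{-1}(1-D)$, while $\mu_0$ and $\mu_1$ remain bounded. Substituting $x=h(z-z_*)$ in the integrals shows that $hE[q(\xi)\{1-q(\xi)\}^2]$ and $hE[q(\xi)^2\{1-q(\xi)\}]$ both tend to $\varphi(z_D)/2$. Hence $\Gamma_y(1-)\sim h\varphi(z_D)/(2D_y)$. The left-hand side of (7) therefore tends to infinity, which proves the first claim in (ii). □

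*Proof of Corollary* 3. As $x\to0$, $F(x)\asymp x^{1/2}$. Thus Condition 4 holds, and $H'(v)\asymp(1-v)^2$ and $1-H(v)\asymp(1-v)^3$ as $v\to1$. The claim for $c_{\rm sc}$ follows from (2). Lemma A1 gives $J'(v)\asymp(1-v)^{1/2}$. Restrict the infimum in (A2) to $v>v_0$, as in the preceding proof, and compare $J$ with the concave function $-(1-v)^{3/2}$. This gives $\bar J'(u-)\asymp(1-u)^{1/2}$. □
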